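\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Sharp Approximation Rates for Hierarchical Mixtures of Experts in Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast hierarchical mixtures of $m$ generalized linear experts with softmax gates approximate a smooth exponential family regression model on $[0,1]^d$ in Kullback--Leibler divergence. The known rate is $O(m^{-4/d})$, and its optimality was left open by Jiang and Tanner. For $d\ge2$, targets with at least four derivatives and responses with at least three values, we prove that the exact order is $m^{-8/d}$. With $r<4$ derivatives the order is $m^{-2r/d}$ up to a logarithmic factor. For smooth targets we also double the known exponent for polynomial experts. The proofs combine hierarchical expansions in products of gates, a sparse family of anisotropic grids, and the log-concavity of the expert weights. Binary responses are exceptional: their rate does not saturate, and mixed smoothness makes its exponent independent of the dimension.
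\end{abstract}

\section{Introduction}
Mixtures of experts \cite{JJNH} combine simple local models through input-dependent weights. They are a standard tool for regression and conditional density estimation, and their routing mechanism is widely used in large neural networks \cite{Shazeer}. Their theory includes denseness results \cite{NNCM}, approximation bounds for Gaussian experts with adjustable variances \cite{Norets,NoretsPati}, and many statistical guarantees, see, e.g., \cite{HYJ,NHR,BNHR,HYHGY}.

A hierarchical mixture of experts (HME) arranges its gates in a tree \cite{JJ}. Jiang and Tanner \cite{JT98,JT99} proved that an HME with $m$ generalized linear experts approximates a twice differentiable exponential family regression model in $d$ variables at the rate $O(m^{-4/d})$ in Kullback--Leibler (KL) divergence. They left the optimality of their rates open \cite[Section 4]{JT98}, noting that additional smoothness does help when only the mean response is approximated \cite{ZMM}. Mendes and Jiang \cite[Theorem 3.1]{MJ} extended the bound to experts of degree $k$ and targets with $r$ derivatives, obtaining
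\begin{equation}\label{eq:MJ}
O\big(m^{-2\min\{r,\,k+1\}/d}\big).
\end{equation}
They described this rate as sharp because it is the optimal rate of piecewise polynomials. To our knowledge, \eqref{eq:MJ} is still the best available bound, and no matching lower bound has been proved for softmax gates. We shall show that $k+1$ can be replaced with $2k+2$, and that the resulting exponent is optimal for linear experts.

Our starting point is the work of Li and Zhang \cite{LZ} on ReLU convolutional networks, where the known rates were also limited to second order. They observed that high order sparse grid basis functions are exact products of non-negative ReLU factors. An architecture that can multiply such factors therefore attains any order. In an HME these products are built in, since the weight of an expert is the product of the gates above it. Two new difficulties arise. Softmax gates are not piecewise linear, and large coefficients cannot be used to compensate, because mixing distant experts inflates the variance of the response.

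Let $\nu$ be a Borel measure on $\R$ whose support has at least two points. We fix a family of probability densities with respect to $\nu$,
\[
\pi_t(y)=\exp\big(a(t)y-b(t)\big),\qquad t\in\R,
\]
where $a\in C^\infty(\R)$ and $a'>0$. Examples are Poisson, binomial and exponential regression, and normal and gamma regression with known dispersion. The family is called \emph{binary} if the support of $\nu$ has exactly two points. Let $\Omega=[0,1]^d$, and let $\mathcal P_k$ be the space of polynomials of total degree at most $k$.

\begin{definition}\label{def:HME}
Consider a rooted tree with at most $m$ leaves in which each internal node has at least two children. Attach an affine function $\ell_c$ to each non-root node $c$. The weight of a leaf $i$ is
\[
g_i(\x)=\prod_{c}\frac{\exp\ell_c(\x)}{\sum_{c'}\exp\ell_{c'}(\x)},
\]
where $c$ runs over the non-root nodes on the path to $i$, and $c'$ over the children of the parent of $c$. The set $\mathcal M_{m,k}$ consists of all conditional densities
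\[
\varphi(y|\x)=\sum_i g_i(\x)\,\pi_{p_i(\x)}(y),\qquad p_i\in\mathcal P_k,
\]
obtained in this way. The approximation error of $h:\Omega\to\R$ is
\[
E_{m,k}(h):=\inf_{\varphi\in\mathcal M_{m,k}}\int_\Omega \KL\big(\pi_{h(\x)}\,\|\,\varphi(\cdot|\x)\big)\,d\x .
\]
\end{definition}

The classical HME is the case $k=1$. The targets belong to the following classes.

\begin{definition}[Sobolev and Korobov classes]
Let $r\ge1$ be an integer and $R>0$. The class $W^r_R$ consists of all $h\in C^r(\Omega)$ with $|D^{\bm\alpha}h|\le R$ for $|\bm\alpha|_1\le r$. The class $K^r_R$ consists of all $h:\R^d\to\R$ such that $D^{\bm\alpha}h$ is continuous and $|D^{\bm\alpha}h|\le R$ for $|\bm\alpha|_\infty\le r$.
\end{definition}

The first theorem improves \eqref{eq:MJ} whenever $r>k+1$.

\begin{theorem}\label{thm:upper}
Let $k\ge0$, $r\ge1$ and $\tau=\min\{r,2k+2\}$. If $d\ge2$ or $r<2k+2$, then
\[
\sup_{h\in W^r_R}E_{m,k}(h)\le C\,m^{-2\tau/d}.
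\]
If $d=1$ and $r\ge2k+2$, the bound $C_\varepsilon m^{-2\tau+\varepsilon}$ holds for every $\varepsilon>0$. Two layers of gates suffice, and one layer suffices if $r<2k+2$.
\end{theorem}

The lower bounds allow any tree and parameters of any magnitude.

\begin{theorem}\label{thm:lower}
Let $k\ge0$ and $m\ge2$.
\begin{itemize}
\item[(a)] For every $r\ge1$, we have $\sup_{h\in W^r_R}E_{m,k}(h)\ge c\,(m\log m)^{-2r/d}$.
\item[(b)] Let the family be non-binary and $h\in C^{k+1}(\Omega)$. Suppose that at some point of $\Omega$ the directional derivative $\partial_{\bm e}^{k+1}h$ is nonzero for all unit vectors $\bm e$. Then
\[
E_{m,k}(h)\ge c_h\,m^{-4(k+1)/d}.
\]
\end{itemize}
\end{theorem}

For odd $k$, part (b) applies to small multiples of $\sum_ix_i^{k+1}$. Hence the optimal exponent for non-binary families is $2\tau/d$ for all $r$, all $d$ and all odd $k$. In particular, the question of Jiang and Tanner has the following answer. Their rate is optimal up to a logarithmic factor when $r=2$, it is not optimal when $r\ge3$, and for non-binary families
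\begin{equation}\label{eq:exact}
c\,m^{-8/d}\le\sup_{h\in W^r_R}E_{m,1}(h)\le C\,m^{-8/d},\qquad r\ge4,\ d\ge2 .
\end{equation}
Since the lower bound in \eqref{eq:exact} holds for a quadratic target, no smoothness assumption removes the curse of dimensionality. Binary responses behave differently, even with constant experts.

\begin{theorem}\label{thm:binary}
Let the family be binary and $m\ge2$. Then
\begin{align*}
\sup_{h\in W^r_R}E_{m,0}(h)&\le C\,m^{-2r/d},&& r\ge1,\\
\sup_{h\in K^r_R}E_{m,0}(h)&\le C\,m^{-2r}(\log m)^{2(r+1)(d-1)},&& r\ge3 .
\end{align*}
\end{theorem}

\begin{remark}
As the proofs show, the upper bounds remain valid if $d\x$ is replaced with any absolutely continuous probability measure, which is the setting of \cite{JT98}. The lower bounds remain valid if its density is bounded away from zero.
\end{remark}

Section \ref{sec:prelim} fixes notation and collects facts on hierarchical bases and on mixtures. In Section \ref{sec:poly}, we approximate polynomials by products of gates and convert such approximations into HMEs. The three theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conclusion} lists what remains open.

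\section{Preliminaries and notation}\label{sec:prelim}
We use the following conventions.
\begin{itemize}
\item Vectors and multi-indices are boldface, $|\bm\alpha|_1=\sum_i\alpha_i$ and $|\bm\alpha|_\infty=\max_i\alpha_i$.
\item We write $t_+=\max\{t,0\}$ and $\sigma(t)=1/(1+e^{-t})$. The fractional part of $t$ is $\{t\}$.
\item $|A|$ is the cardinality of a finite set $A$, and otherwise its Lebesgue measure.
\item $\|\cdot\|_\infty$ is the essential supremum over $\Omega$. Identities between piecewise defined functions hold almost everywhere.
\item An \emph{arrangement} is a finite set of hyperplanes. Its \emph{cells} are the open sets into which they cut $(0,1)^d$.
\item The positive constants $C,c$ may change between occurrences. Unless indicated, they depend only on $d,k,r,R$ and the family $\pi_t$.
\end{itemize}

\subsection{High Order Hierarchical Bases}
Let $r\ge3$, and let $I\subset[0,1]$ be a closed dyadic interval with midpoint $x_I$. Let $I=I^{(0)}\subset I^{(1)}\subset\cdots$ be its dyadic ancestors, continued beyond $[0,1]$ by $[0,2],[0,4],\ldots$ Each ancestor contributes one new endpoint. For $j\ge2$, let $Z_j(I)$ be the set of the $j$ endpoints of $I^{(0)},\ldots,I^{(j-2)}$. Define
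\begin{equation}\label{eq:phi}
\phi_I(t):=\prod_{z\in Z_{r-1}(I)}\Big(\frac{t-z}{x_I-z}\Big)_+,\qquad
\phi_B(\bm t):=\prod_{i=1}^d\phi_{I_i}(t_i)\quad\text{for }B=I_1\times\cdots\times I_d .
\end{equation}
The function $\phi_I$ vanishes outside $I$. On $I$ it is a polynomial of degree $r-1$, and each factor lies in $[0,2]$. Apart from the coarsest levels, this is the hierarchical Lagrange basis of \cite[Section 4]{BG}, written in the product form of \cite{LZ}. The appendix contains a proof of the following variant of the standard expansion.

\begin{lemma}\label{lem:hier}
Let $F:\R^d\to\R$ vanish outside $[0,1]^d$, and let $D^{\bm\alpha}F$ be continuous for $|\bm\alpha|_\infty\le r$. Then $F=\sum_Bv_B\phi_B$, where $B$ runs over all dyadic boxes in $[0,1]^d$ and
\[
|v_B|\le C\,|B|^r\,\|D^{(r,\ldots,r)}F\|_\infty .
\]
The series converges absolutely and uniformly.
\end{lemma}

\subsection{Mixtures within an Exponential Family}
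The next two lemmas explain the order $2k+2$. In both, $(g_i)$ is a finite probability vector and $|\theta|\le R$. Their proofs are in the appendix.

\begin{lemma}\label{lem:KL}
There is $\eta>0$ such that, if $|t_i-\theta|\le\eta$ whenever $g_i>0$, then
\[
\KL\Big(\pi_\theta\,\Big\|\,\sum_ig_i\pi_{t_i}\Big)^{1/2}\le C\Big|\sum_ig_i(t_i-\theta)\Big|+C\sum_ig_i(t_i-\theta)^2 .
\]
\end{lemma}

The proof of \eqref{eq:MJ} bounds the divergence itself by $C\sum_ig_i(t_i-\theta)^2$. Lemma \ref{lem:KL} squares this bound if the errors of the experts cancel on average. For non-binary families the second term cannot be cancelled. This is a quantitative form of the overdispersion of mixtures, cf.~\cite{Shaked,Chen}, which we need for unbounded parameters.

\begin{lemma}\label{lem:over}
If the family is non-binary, then for arbitrary $t_i\in\R$,
\[
\Big\|\sum_ig_i\pi_{t_i}-\pi_\theta\Big\|_{L_1(\nu)}\ge c\sum_ig_i\min\{(t_i-\theta)^2,1\}.
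\]
\end{lemma}

Finally, fix $y_0$ strictly between two points of the support of $\nu$, and let
\[
\mu(t):=\int_{y>y_0}\pi_t\,d\nu\in(0,1).
\]
This function is smooth, and $\mu'(t)=a'(t)\operatorname{Cov}_t(Y,1_{Y>y_0})>0$. In the binary case $\pi_t$ is a two-point distribution with success probability $\mu(t)$.

\section{Approximating Polynomials by Products of Gates}\label{sec:poly}
Products of logistic gates will take the place of the products of ReLU factors in \eqref{eq:phi}.

\begin{definition}
A \emph{gate polynomial} of order $q$ and height $H$ is a function
\begin{equation}\label{eq:gate}
G(\x)=\sum_{\bm\omega\in\{0,1\}^q}c_{\bm\omega}\prod_{i=1}^qu_i(\x)^{\omega_i}\big(1-u_i(\x)\big)^{1-\omega_i},\qquad |c_{\bm\omega}|\le H,
\end{equation}
where $u_i=\sigma\circ\ell_i$ with affine functions $\ell_i$, not necessarily distinct.
\end{definition}

The products in \eqref{eq:gate} sum to one, so $|G|\le H$. If $\Pi$ is affine in each variable, then $\Pi(u_1,\ldots,u_q)$ has the form \eqref{eq:gate} with $c_{\bm\omega}=\Pi(\bm\omega)$. Powers of a gate are products of its copies. Hence a polynomial in $j$ gates, of degree at most $D$ in each, is a gate polynomial of order $jD$ whose height is the $\ell_1$ norm of its coefficients.

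With the clipped ReLU $\min\{t_+,1\}$ in place of $\sigma$, every polynomial on $[0,1]^d$ would be exactly of the form \eqref{eq:gate}. For $\sigma$ we have two substitutes. The first uses gates of small slope, a familiar device for smooth activations \cite{Mhaskar}. It gains accuracy at the expense of height.

\begin{lemma}\label{lem:slope}
Let $D,K\ge1$ be integers and $0<\lambda\le1$. Let $p\in\mathcal P_D$ have coefficients bounded by $A$. There is a gate polynomial $G$ of order $dDK$ and height $CA\lambda^{-D}$ such that $|p-G|\le CA\lambda^K$ on $[0,1]^d$. Here $C$ depends only on $d,D,K$.
\end{lemma}
\begin{proof}
Let $S$ be the Taylor polynomial of degree $K$ of $\sigma^{-1}$ at $1/2$. Then
\[
|\lambda^{-1}S(\sigma(\lambda t))-t|\le C\lambda^K,\qquad t\in[0,1].
\]
Substitute $\lambda^{-1}S(\sigma(\lambda x_i))$ for each $x_i$ in $p$. This changes $p$ by at most $CA\lambda^K$. The result is a polynomial of degree at most $DK$ in $d$ gates, with coefficients bounded by $CA\lambda^{-D}$.
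\end{proof}

The second substitute is a hierarchical expansion. It keeps the heights small at the expense of refining the grid.

\begin{lemma}\label{lem:multi}
Let $D\ge1$ and $0<\gamma<1$. There are $q$ and $C$, depending only on $D,\gamma$, with the following property. Every univariate polynomial $p$ of degree at most $D$ with coefficients bounded by $A$ has an expansion $p=\sum_{j\ge1}p_j$ on $[0,1)$. On each interval $[i2^{-j},(i+1)2^{-j})$, the term $p_j$ is a polynomial of degree at most $q$ in $\sigma(2^jt-i)$, whose coefficients have $\ell_1$ norm at most $CA\gamma^j$.
\end{lemma}
\begin{proof}
Choose $M$ with $2^{1-M}\le\gamma$, and let $\|f\|=\max_{0\le l\le M}\max_{[0,1]}|f^{(l)}|$. Since $\sigma$ is a smooth diffeomorphism of $[0,1]$ onto its image, polynomials in $\sigma$ are dense in $C^M[0,1]$. Fix polynomials $S_0,\ldots,S_{M-1}$ with
\[
\|t^l-S_l(\sigma(t))\|\le2^{-M}/M,
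\]
and let $q$ be their largest degree.

Let $f\in C^M[0,1]$ and $i\in\{0,1\}$. Let $\sum_{l<M}c_lt^l$ be the Taylor polynomial at $0$ of $t\mapsto f((i+t)/2)$, so that $|c_l|\le\|f\|$. The $M$-th derivative of the remainder is bounded by $2^{-M}\|f\|$, and its lower derivatives vanish at $0$. The remainder thus has norm at most $2^{-M}\|f\|$, and
\begin{equation}\label{eq:step}
f\Big(\frac{i+t}2\Big)=\sum_{l<M}c_lS_l(\sigma(t))+f_i(t),\qquad \|f_i\|\le2^{1-M}\|f\|\le\gamma\|f\| .
\end{equation}
Apply \eqref{eq:step} to $f=p$, then to $f_0$ and $f_1$, and so on. The sums produced at the $j$-th step define $p_j$. Their coefficients satisfy $|c_l|\le\gamma^{j-1}\|p\|$, and the remainder after $j$ steps is at most $\gamma^j\|p\|$. Since $\|p\|\le CA$, the lemma follows.
\end{proof}

We now assemble piecewise gate polynomials into an HME. A \emph{block} of size $N$, order $q$ and height $H$ is a pair of functions $(P,G)$ together with an arrangement having at most $N$ cells. On each cell, $P$ must belong to $\mathcal P_k$ and $G$ must be a gate polynomial of order $q$ and height $H$. The order can always be increased by adding unused gates.

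\begin{theorem}\label{thm:blocks}
There is $\eta>0$ with the following property. Let $h\in C(\Omega)$ and $\|h\|_\infty\le R$. Let $(P_\beta,G_\beta)$ be finitely many blocks of order $q$, sizes $N_\beta$ and heights $H_\beta$. Let the weights $w_\beta>0$ sum to one, and let $m\ge2^q\sum_\beta N_\beta$.
\begin{itemize}
\item[(a)] If $\varepsilon_\beta:=\|h-P_\beta\|_\infty+H_\beta\le\eta$ for all $\beta$, then
\[
E_{m,k}(h)^{1/2}\le C\Big\|h-\sum_\beta w_\beta(P_\beta+G_\beta)\Big\|_\infty+C\sum_\beta w_\beta\varepsilon_\beta^2 .
\]
\item[(b)] Let the family be binary, $k=0$ and $f=\mu\circ h$. If $\|f-P_\beta\|_\infty+H_\beta\le\eta$ for all $\beta$, then
\[
E_{m,0}(h)^{1/2}\le C\Big\|f-\sum_\beta w_\beta(P_\beta+G_\beta)\Big\|_\infty .
\]
\end{itemize}
Two layers of gates suffice, and one layer suffices for a single block.
\end{theorem}
\begin{proof}
For a cell $Q$ of block $\beta$, write $G_\beta|_Q$ as in \eqref{eq:gate}, where $\ell_i$, $u_i$ and $c_{\bm\omega}$ depend on $(\beta,Q)$. To each triple $(\beta,Q,\bm\omega)$ we assign the polynomial $P_\beta|_Q+c_{\bm\omega}\in\mathcal P_k$ and the weight
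\begin{equation}\label{eq:weights}
w_\beta\,1_Q(\x)\prod_{i=1}^qu_i(\x)^{\omega_i}\big(1-u_i(\x)\big)^{1-\omega_i}.
\end{equation}
The weighted average of these polynomials is $\sum_\beta w_\beta(P_\beta+G_\beta)$.

In case (a), let $\varphi$ be the mixture with these experts and weights. At almost every $\x$, each expert of block $\beta$ with positive weight is within $\varepsilon_\beta$ of $h(\x)$. By Lemma \ref{lem:KL}, $\KL(\pi_{h(\x)}\|\varphi(\cdot|\x))^{1/2}$ is at most the asserted bound.

In case (b), take $\eta$ so small that the closed $\eta$-neighborhood of $\mu([-R,R])$ lies in $\mu(\R)$, and use the constant experts $\mu^{-1}(P_\beta|_Q+c_{\bm\omega})$. Then $\varphi(\cdot|\x)$ has success probability $\bar f=\sum_\beta w_\beta(P_\beta+G_\beta)$, which lies in that neighborhood. The divergence is at most $(f-\bar f)^2/(\bar f(1-\bar f))\le C(f-\bar f)^2$.

It remains to obtain \eqref{eq:weights} from softmax gates. The root selects $\beta$ using the constant functions $\log w_\beta$. Let the arrangement of block $\beta$ consist of the zero sets of affine functions $\lambda_j$, and let $A_Q$ be the affine function that equals $\sum_j|\lambda_j|$ on $Q$. Then $A_Q>A_{Q'}$ on $Q$ for every other cell $Q'$. Give the node $\beta$ the children $(Q,\bm\omega)$, with affine functions
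\[
S\,A_Q+\sum_{i=1}^q\omega_i\ell_i,\qquad S>0.
\]
This defines $\varphi_S\in\mathcal M_{m,k}$. The product in \eqref{eq:weights} equals $e^{\sum_i\omega_i\ell_i}/\prod_i(1+e^{\ell_i})$, so the weights of $\varphi_S$ tend to \eqref{eq:weights} almost everywhere as $S\to\infty$. At such a point, $\varphi_S(y|\x)\ge(1-o(1))\varphi(y|\x)$ uniformly in $y$, and hence
\[
\limsup_{S\to\infty}\KL\big(\pi_{h(\x)}\|\varphi_S(\cdot|\x)\big)\le\KL\big(\pi_{h(\x)}\|\varphi(\cdot|\x)\big).
\]
By convexity, the divergence on the left is at most the largest divergence from $\pi_{h(\x)}$ to a single expert. This is bounded on $\Omega$ independently of $S$. The reverse Fatou lemma finishes the proof.
\end{proof}

\section{Analysis of Approximation Error Bounds of HMEs}\label{sec:proof}
Throughout this section $n=k+1$.

\subsection{Upper Bounds}
A single constant expert has bounded error, so we may assume that $m$ is large. Every construction below uses at most $C\delta^{-d}$ experts for a mesh size $\delta$, except the one for $K^r_R$. It suffices to treat a geometric sequence of mesh sizes.

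\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $r\le2n$. We first use a single block on the grid of cubes of dyadic side $\delta$. If $r\le n$, let $P$ be the Taylor polynomial of $h$ of degree $r-1$ on each cube, and let $G=0$. Theorem \ref{thm:blocks} gives $E_{m,k}(h)^{1/2}\le C\delta^r$.

If $n<r\le2n$, let $P$ be the Taylor polynomial of degree $k$ at the lowest corner $\z$ of each cube. The Taylor terms of degrees $n,\ldots,r-1$ form a polynomial in $(\x-\z)/\delta$ with coefficients $O(\delta^n)$. Fix $0<\varepsilon\le1/2$ and apply Lemma \ref{lem:slope} to this polynomial with
\[
D=r-1,\qquad\lambda=\delta^{\varepsilon/D},\qquad K=\lceil nD/\varepsilon\rceil .
\]
We obtain $G$ of height $C_\varepsilon\delta^{n-\varepsilon}$ and of order independent of $\delta$, with $\|h-P-G\|_\infty\le C_\varepsilon\delta^r$. Hence
\[
E_{m,k}(h)^{1/2}\le C_\varepsilon\big(\delta^r+\delta^{2n-2\varepsilon}\big)\qquad\text{for }m\ge C_\varepsilon\delta^{-d}.
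\]
Taking $\varepsilon=1/2$ proves the theorem for $r<2n$. Taking $\varepsilon$ small proves the statement for $d=1$.

Now let $r=2n$ and $d\ge2$. To remove the loss $\delta^{-2\varepsilon}$, we shall cancel the leading error by Lemma \ref{lem:multi}. Each level of that expansion needs a finer grid in one direction. It also receives a smaller weight, which allows a coarser grid in the other directions. As with sparse grids, the total number of cells then stays small. Sums of piecewise polynomials on several anisotropic partitions were also used in \cite{DR}.

\medskip\noindent\emph{Step 1: an error formula in terms of ridge functions.}
Let $\mathcal V=\{0,\ldots,n\}^d\setminus\{\bm0\}$. The powers $(\vv\cdot\x)^n$, $\vv\in\mathcal V$, span the homogeneous polynomials of degree $n$. Indeed, a linear functional applied to $(\vv\cdot\x)^n$ gives a polynomial of degree at most $n$ in $\vv$. If it vanishes on $\{0,\ldots,n\}^d$, then the polynomial and the functional are zero. Fixing a linear right inverse, we write the Taylor term of degree $n$ of $h$ at $\z$ as
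\[
\sum_{\vv\in\mathcal V}c_{\vv}(\z)\,\big(\vv\cdot(\x-\z)\big)^n .
\]
The functions $c_{\vv}$ are bounded and Lipschitz with constant $C$, because $r\ge n+1$.

For dyadic $s\le1$, let $\mathcal T_s$ be the set of cells cut out by the hyperplanes $\vv\cdot\x\in s\Z$, $\vv\in\mathcal V$. Each cell lies in a grid cube of side $s$, since $\mathcal V$ contains the coordinate vectors. Since $\mathcal V\subset\Z^d$, all such cubes are cut in the same way up to translation and scaling. In particular $|\mathcal T_s|\le Cs^{-d}$. Moreover, $\mathcal T_{s/2}$ refines $\mathcal T_s$.

For $Q\in\mathcal T_s$, let $\z$ be the lowest corner of its cube, and let $T_{\z}h$ be the Taylor polynomial of degree $n$ at $\z$. On $Q$ we set
\[
P_s(\x):=T_{\z}h(\x)-s^n\sum_{\vv}c_{\vv}(\z)\{\vv\cdot\x/s\}^n .
\]
The difference $s\{\vv\cdot\x/s\}-\vv\cdot(\x-\z)$ is constant on $Q$. Thus the terms of degree $n$ cancel, and $P_s|_Q\in\mathcal P_k$. Taylor's formula and the Lipschitz bound give
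\begin{equation}\label{eq:ridge}
h(\x)-P_s(\x)=s^n\sum_{\vv}c_{\vv}(\x)\{\vv\cdot\x/s\}^n+O(s^{n+1}).
\end{equation}

\medskip\noindent\emph{Step 2: averaging over scales.}
Let $J$ be a large integer, $\delta=16^{-J}$ and $\gamma=2^{-4n-1}$. For $0\le j\le J$, put
\[
s_j=4^j\delta,\qquad w_j=\gamma^j\Big/\sum_{i=0}^J\gamma^i .
\]
Then
\begin{equation}\label{eq:scales}
s_J=\delta^{1/2},\qquad\gamma^J\le\delta^n,\qquad\tfrac12\gamma^j\le w_j\le\gamma^j,\qquad w_js_j^{2n}\le2^{-j}\delta^{2n}.
\end{equation}
Define
\[
\Psi(t):=\sum_{j=0}^Jw_j4^{jn}\{4^{-j}t\}^n .
\]
On each interval $[i,i+1)$ with $i\in\Z$, this is a polynomial of degree $n$ in $t-i$. Its coefficients are bounded by $\sum_jw_j4^{jn}\le C$. On each grid cube of side $s_J$, let $\bar c_{\vv}$ be the value of $c_{\vv}$ at the lowest corner. By \eqref{eq:ridge} and \eqref{eq:scales}, the function
\begin{equation}\label{eq:rho}
\rho:=h-\sum_{j=0}^Jw_jP_{s_j}-\delta^n\sum_{\vv}\bar c_{\vv}\,\Psi(\vv\cdot\x/\delta)
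\end{equation}
satisfies
\[
\|\rho\|_\infty\le C\sum_jw_js_j^{n+1}+C\delta^ns_J\le C\delta^{n+1/2}.
\]

\medskip\noindent\emph{Step 3: a block that cancels $\rho$.}
On each $Q\in\mathcal T_\delta$, the difference $h-\rho$ is a polynomial of degree at most $n$. Replacing $h$ in \eqref{eq:rho} with a local Taylor polynomial, we find $p_Q\in\mathcal P_{2n-1}$ such that $|\rho-p_Q|\le C\delta^{2n}$ on $Q$. Hence $|p_Q|\le C\delta^{n+1/2}$ on $Q$. The cells have finitely many shapes. By equivalence of norms, the coefficients of $p_Q$ in the variable $(\x-\z)/\delta$ are therefore $O(\delta^{n+1/2})$.

Apply Lemma \ref{lem:slope} with $D=2n-1$, $\lambda=\delta^{1/(2D)}$ and $K=2nD$. This gives a function $G_0$ that is a gate polynomial of bounded order and height $C\delta^n$ on each $Q\in\mathcal T_\delta$, with
\begin{equation}\label{eq:G0}
\|\rho-G_0\|_\infty\le C\delta^{2n}.
\end{equation}
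The first block is $(P_{s_0},G_0/w_0)$, with weight $w_0$. It has size $C\delta^{-d}$ and height $C\delta^n$.

\medskip\noindent\emph{Step 4: blocks that cancel the ridge functions.}
Apply Lemma \ref{lem:multi} on each unit interval to write $\Psi=\sum_{j\ge1}\Psi_j$. Between consecutive points of $2^{-j}\Z$, the function $\Psi_j$ is a gate polynomial of bounded order and height $C\gamma^j$. For $1\le j\le J$ and $\vv\in\mathcal V$, take the block
\[
\Big(P_{s_j},\ \frac{|\mathcal V|}{w_j}\,\delta^n\,\bar c_{\vv}\,\Psi_j(\vv\cdot\x/\delta)\Big)\qquad\text{with weight }\frac{w_j}{|\mathcal V|}.
\]
Its arrangement is that of $\mathcal T_{s_j}$ together with the hyperplanes $\vv\cdot\x\in2^{-j}\delta\Z$ for this one $\vv$. The function $\bar c_{\vv}$ is constant on its cells, and its height is $C\delta^n$ by \eqref{eq:scales}. Each cell of $\mathcal T_{s_j}$ is cut into at most $Cs_j/(2^{-j}\delta)=C8^j$ slices. Since $d\ge2$, the size of the block is at most
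\begin{equation}\label{eq:size}
C8^js_j^{-d}=C2^{(3-2d)j}\delta^{-d}\le C2^{-j}\delta^{-d}.
\end{equation}

\medskip\noindent\emph{Step 5: the error.}
The weights of all blocks sum to one, and their sizes sum to at most $C\delta^{-d}$. By \eqref{eq:rho},
\[
h-\sum_\beta w_\beta(P_\beta+G_\beta)=\rho-G_0+\delta^n\sum_{\vv}\bar c_{\vv}\sum_{j>J}\Psi_j(\vv\cdot\x/\delta),
\]
which is $O(\delta^{2n})$ by \eqref{eq:G0} and \eqref{eq:scales}. By \eqref{eq:ridge}, a block of level $j$ has $\varepsilon_\beta\le Cs_j^n\le C\delta^{n/2}$, and this is at most $\eta$ for large $J$. Finally,
\[
\sum_\beta w_\beta\varepsilon_\beta^2\le C\sum_jw_js_j^{2n}\le C\delta^{2n}.
\]
Theorem \ref{thm:blocks} gives $E_{m,k}(h)\le C\delta^{4n}$ for $m\ge C\delta^{-d}$, as required.
\end{proof}

\begin{remark}
The trees in \cite{JT98} are rectangular, meaning that all nodes of one layer have the same number of children. Theorem \ref{thm:upper} also holds for complete binary trees, which are rectangular. Indeed, the cell of a block of level $j$ can be found by bisecting the coordinates, testing a bounded number of further hyperplanes, and bisecting the slices. Each test is a limit of logistic gates. By \eqref{eq:size}, the block needs a binary tree of depth at most $d\log_2(1/\delta)-j+C$. Constant gates can place the blocks of level $j$ at depth at most $j+C$. After duplicating leaves, we obtain a complete binary tree with $O(\delta^{-d})$ leaves.
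\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
By the chain rule, $f=\mu\circ h$ lies in the same class as $h$, with $R$ replaced by a constant.

Let $h\in W^r_R$. On each grid cube of side $\delta$ with lowest corner $\z$, put $P=f(\z)$. The Taylor terms of degrees $1,\ldots,r-1$ have coefficients $O(\delta)$ in the variable $(\x-\z)/\delta$. Lemma \ref{lem:slope} with $D=r$, $\lambda=\delta^{1/(2r)}$ and $K=2r^2$ gives $G$ of height $C\delta^{1/2}$ with $\|f-P-G\|_\infty\le C\delta^r$. Theorem \ref{thm:blocks}(b) proves the first bound.

Let $h\in K^r_R$. Divide $\Omega$ into cubes of dyadic side $s\le1/4$, to be fixed below, and again put $P=f(\z)$ on each cube. The substitution $x_i=z_i+4s(t_i-1/4)$ identifies such a cube with $[1/4,1/2]^d$. Fix a smooth function $\chi$ that equals one on $[1/4,1/2]^d$ and vanishes outside $[0,1]^d$. Then $F(\bm t)=\chi(\bm t)(f(\x)-f(\z))$ satisfies $\|D^{(r,\ldots,r)}F\|_\infty\le Cs$. Lemma \ref{lem:hier} gives
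\[
F=\sum_Bv_B\phi_B,\qquad|v_B|\le Cs|B|^r .
\]

Rescale each factor $\phi_I$ to the unit interval, where it has bounded coefficients, and expand it by Lemma \ref{lem:multi} with $\gamma=2^{-r-1}$. The gate that appears on an interval $[i2^{-l},(i+1)2^{-l})$ is $\sigma(2^lt-i)$, whichever $I$ it came from. We can therefore collect terms and write $F=\sum_{\bm l}F_{\bm l}$, where $l_1,\ldots,l_d\ge1$. On each dyadic box with sides $2^{-l_1},\ldots,2^{-l_d}$, the term $F_{\bm l}$ is a polynomial of bounded degree in $d$ gates. Its coefficients have $\ell_1$ norm at most
\[
Cs\prod_{i=1}^d\sum_{j=1}^{l_i}2^{-r(l_i-j)}2^{-(r+1)j}\le Cs\,2^{-r|\bm l|_1}.
\]
Doing this on all cubes, we obtain $f=P+\sum_{\bm l}f_{\bm l}$. Here $f_{\bm l}$ is a gate polynomial of bounded order and height $Cs2^{-r|\bm l|_1}$ on each cell of a rectangular grid with at most $s^{-d}2^{|\bm l|_1}$ cells.

For $|\bm l|_1\le L$, take the blocks $(P,f_{\bm l}/w_{\bm l})$ with weights $w_{\bm l}$ proportional to $2^{-|\bm l|_1}$. Since $w_{\bm l}\ge2^{-|\bm l|_1}$, all heights are at most $Cs$. Also $\|f-P\|_\infty\le Cs$. We can thus fix $s$, independently of $L$, so that Theorem \ref{thm:blocks}(b) applies. For $m\ge C2^LL^{d-1}$ it yields
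\[
E_{m,0}(h)^{1/2}\le C\sum_{|\bm l|_1>L}2^{-r|\bm l|_1}\le C2^{-rL}L^{d-1}.
\]
The largest admissible $L$ satisfies $2^L\ge cm/(\log m)^{d-1}$ and $L\le C\log m$, which proves the second bound.
\end{proof}

\subsection{Lower Bounds}
By the inequalities of Pinsker and Jensen, every conditional density $\varphi$ satisfies
\begin{equation}\label{eq:pinsker}
\int_\Omega\KL\big(\pi_{h(\x)}\|\varphi(\cdot|\x)\big)\,d\x\ge\frac12\Big(\int_\Omega\|\varphi(\cdot|\x)-\pi_{h(\x)}\|_{L_1(\nu)}\,d\x\Big)^2 .
\end{equation}
We also need to know that one expert cannot fit $h$ on a large convex set. The next lemma, proved in the appendix, is related to the saturation theorem for convex partitions in \cite{Davydov}.

\begin{lemma}\label{lem:convex}
Let $h$ be as in Theorem \ref{thm:lower}(b). There is a closed ball $B_0\subset\Omega$ such that, for every compact convex set $A\subset B_0$ and every $p\in\mathcal P_k$,
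\[
\int_A\min\{(h-p)^2,1\}\,d\x\ge c_h|A|^{1+2n/d}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We begin with (b). Let $\varphi\in\mathcal M_{m,k}$. Each function $\ell_c-\log\sum_{c'}\exp\ell_{c'}$ is concave, so each weight $g_i$ is log-concave. Hence the sets $A_{i,t}=\{\x\in B_0:g_i(\x)\ge t\}$ are compact and convex. Lemma \ref{lem:convex} and Jensen's inequality give
\begin{align*}
\int_{B_0}g_i\min\{(h-p_i)^2,1\}\,d\x&=\int_0^1\int_{A_{i,t}}\min\{(h-p_i)^2,1\}\,d\x\,dt\\
&\ge c_h\int_0^1|A_{i,t}|^{1+2n/d}\,dt\ge c_h\Big(\int_{B_0}g_i\,d\x\Big)^{1+2n/d}.
\end{align*}
There are at most $m$ integrals $\int_{B_0}g_i$, and they sum to $|B_0|$. By convexity, the right-hand sides sum to at least $c_hm^{-2n/d}$. Lemma \ref{lem:over}, with $R=\|h\|_\infty$, and \eqref{eq:pinsker} prove (b).

For (a), we apply the sampling argument of Dudley \cite{Dudley} to a randomized form of the HME. For $\varphi\in\mathcal M_{m,k}$, let $f_\varphi=\sum_ig_i\,\mu(p_i)$ be the conditional probability of $\{Y>y_0\}$. The tree has fewer than $2m$ nodes, which we label by consecutive integers. Let $\bm X$ be uniform on $\Omega$, $U$ uniform on $(0,1)$, and $\xi_1,\ldots,\xi_{2m}$ standard Gumbel variables, all independent.

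Starting at the root, move repeatedly to the child $c$ that maximizes $\ell_c(\bm X)+\xi_c$, breaking ties by label. If the leaf $i$ is reached, let $\chi_\varphi$ be the indicator of $U<\mu(p_i(\bm X))$. By the Gumbel representation of softmax probabilities, $\mathbb E[\chi_\varphi|\bm X]=f_\varphi(\bm X)$. Therefore
\begin{equation}\label{eq:sep}
\mathbb P(\chi_\varphi\ne\chi_{\varphi'})\ge\|f_\varphi-f_{\varphi'}\|_{L_1(\Omega)}.
\end{equation}

Fix $N$ values of $(\bm X,U,\bm\xi)$. Since $\mu$ is increasing, the condition $U<\mu(p_i(\bm X))$ is either independent of $p_i$ or equivalent to $p_i(\bm X)>\mu^{-1}(U)$. For a fixed tree, the $N$ values of $\chi_\varphi$ are thus determined by the signs of at most $2m^2N$ affine functions of at most $Cm$ parameters. Any $M$ affine functions on $\R^D$ have at most $(2M+1)^D$ sign patterns, and there are at most $(2m)^{2m}$ labelled trees. So at most $(Nm)^{Cm}$ vectors of values occur as $\varphi$ ranges over $\mathcal M_{m,k}$.

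Now divide $\Omega$ into $K=\delta^{-d}\ge8$ cubes with lowest corners $\z_j$. Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$, so small that all functions
\[
h_{\bm\omega}(\x)=\delta^r\sum_{j=1}^K\omega_j\,\psi\big((\x-\z_j)/\delta\big),\qquad\bm\omega\in\{0,1\}^K,
\]
lie in $W^r_R$ for every $\delta$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov}, there are at least $2^{K/8}$ vectors $\bm\omega$ with pairwise Hamming distances at least $K/8$. Since $\mu'\ge c$ on $[-R,R]$, the corresponding functions $\mu\circ h_{\bm\omega}$ are $3\varepsilon$-separated in $L_1(\Omega)$, where $\varepsilon=c\delta^r$.

Suppose that each of them is within $\varepsilon$ of some $f_{\varphi_{\bm\omega}}$. Draw $N=\lceil2K/\varepsilon\rceil$ independent samples. By \eqref{eq:sep}, the probability that two of the $\chi_{\varphi_{\bm\omega}}$ agree on all samples is at most $4^Ke^{-2K}<1$. Hence $2^{K/8}\le(Nm)^{Cm}$. Since $N\le CK^{1+r/d}$, this implies
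\[
K\le Cm\log(Km).
\]
This inequality fails if $Am\log m\le K\le2^dAm\log m$ with a sufficiently large constant $A$. For such $K$, some $\mu\circ h_{\bm\omega}$ is at distance more than $\varepsilon\ge c(m\log m)^{-r/d}$ from every $f_\varphi$. Since $|f_\varphi(\x)-\mu(h(\x))|\le\|\varphi(\cdot|\x)-\pi_{h(\x)}\|_{L_1(\nu)}$ for every $h$, part (a) follows from \eqref{eq:pinsker}.
\end{proof}

\begin{remark}
With $K=\delta^{-1}$ bumps depending only on $x_1$, the proof of (a) gives the lower bound $c(m\log m)^{-2r}$ on $K^r_R$. Both bounds of Theorem \ref{thm:binary} are therefore optimal up to logarithmic factors.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
Products of gates can cancel the average error of the experts, but they cannot cancel its spread. For non-binary responses and linear experts, this makes the optimal KL exponent $2\min\{r,4\}/d$, with no logarithmic loss when $r\ge4$ and $d\ge2$. Some finer questions are not settled here. For $r<4$ our bounds differ by a power of $\log m$, and for $d=1$, $r\ge4$ they differ by a factor $m^\varepsilon$. For even $k$, $d\ge2$ and $r>2k+2$ we do not know the optimal exponent. In that case the hypothesis of Theorem \ref{thm:lower}(b) cannot hold, and applying it with $k+1$ only bounds the exponent by $4(k+2)/d$. Theorem \ref{thm:lower}(b) also does not cover experts with an adjustable dispersion. Finally, like \cite{JT98}, we allow arbitrarily steep gates. Quantitative bounds on their parameters would be a natural first step toward improved rates for maximum likelihood estimation.

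\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:hier}.}
\begin{proof}
Let $d=1$. Let $L_I\in\mathcal P_{r-1}$ interpolate $F$ on $Z_r(I)$, and put $v_I=F(x_I)-L_I(x_I)$. If $I'$ is either half of $I$, then $Z_r(I')=Z_{r-1}(I)\cup\{x_I\}$. Hence
\[
L_{I'}=L_I+v_I\phi_I\qquad\text{on }I.
\]
Moreover $L_{[0,1]}=0$, since $F$ vanishes at $0,1,2,4,\ldots$ It follows that $\sum_{|I|>2^{-l}}v_I\phi_I$ equals $L_{I'}$ on each dyadic interval $I'$ of length $2^{-l}$. In particular, it agrees with $F$ on $2^{-l}\Z$. By Newton's formula, $v_I$ is $\prod_{z\in Z_r(I)}(x_I-z)$ times a divided difference of $F$ of order $r$. The product is at most $(2^{r-2}|I|)^r$ in absolute value. By the Hermite--Genocchi formula, the divided difference is an average of $F^{(r)}/r!$.

For general $d$, define $v_B$ by applying these functionals in each variable. This gives the bound on $|v_B|$. The partial sum over boxes with all sides longer than $2^{-l}$ agrees with $F$ on $2^{-l}\Z^d$. Boxes of the same shape have disjoint interiors, and $|\phi_B|\le C$. The series therefore converges absolutely and uniformly. Its sum is continuous and equals $F$ at all dyadic points, hence everywhere.
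\end{proof}

\subsection*{Proof of Lemma \ref{lem:KL}.}
\begin{proof}
The integral $\int e^{uy}d\nu(y)$ is finite for $u$ in the open interval $a(\R)$. Hence $b$ is smooth, and there is $\varepsilon_0>0$ such that $\mathbb E_\theta e^{\varepsilon_0|Y|}\le C$ for $|\theta|\le R$. Let $\rho_t=\pi_t/\pi_\theta$. For $|t-\theta|\le\eta\le1$ we have
\[
\rho_t(y)^{-1}\le Ce^{C\eta|y|},\qquad|\partial_t\rho_t(y)|+|\partial_t^2\rho_t(y)|\le C(1+y^2)e^{C\eta|y|},
\]
with $C$ independent of $\eta$. Put $\bar\rho=\sum_ig_i\rho_{t_i}$ and $\Delta=|\sum_ig_i(t_i-\theta)|+\sum_ig_i(t_i-\theta)^2$. Taylor's formula at $t=\theta$ gives $|\bar\rho-1|\le C\Delta(1+y^2)e^{C\eta|y|}$. The KL divergence is at most the $\chi^2$ divergence, which equals
\[
\mathbb E_\theta\frac{(\bar\rho-1)^2}{\bar\rho}\le C\Delta^2\,\mathbb E_\theta\big[(1+Y^2)^2e^{3C\eta|Y|}\big].
\]
The last expectation is bounded if $3C\eta\le\varepsilon_0/2$.
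\end{proof}

\subsection*{Proof of Lemma \ref{lem:over}.}
\begin{proof}
Choose $y_1<y_2$ so that each of $I_-=(-\infty,y_1)$, $I_0=[y_1,y_2]$ and $I_+=(y_2,\infty)$ has a point of the support of $\nu$ in its interior. Let $p_-,p_0,p_+$ be their probabilities under $\pi_\theta$, and let $\bar y_-<\bar y_0<\bar y_+$ be the conditional means of $Y$ on them. Define $\alpha\in(0,1)$ by $\bar y_0=\alpha\bar y_-+(1-\alpha)\bar y_+$, and set
\[
F=\frac{\alpha}{p_-}1_{I_-}-\frac1{p_0}1_{I_0}+\frac{1-\alpha}{p_+}1_{I_+}.
\]
Then $\mathbb E_\theta F=\mathbb E_\theta[FY]=0$. By continuity in $\theta$, we have $c_0\le|F|\le C_0$ for $|\theta|\le R$. Let $\Phi(t)=\mathbb E_tF$. Since
\[
\sum_ig_i\Phi(t_i)=\int F\Big(\sum_ig_i\pi_{t_i}-\pi_\theta\Big)d\nu\le C_0\Big\|\sum_ig_i\pi_{t_i}-\pi_\theta\Big\|_{L_1(\nu)},
\]
it suffices to show that $\Phi(t)\ge c\min\{(t-\theta)^2,1\}$. Put $u=a(t)-a(\theta)$ and $M(u)=\mathbb E_\theta e^{uY}$, so that $M(u)\Phi(t)=\mathbb E_\theta[Fe^{uY}]$.

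Suppose $|t-\theta|\le1$. Let $L$ be the affine interpolant of $e^{uy}$ at $y_1,y_2$. Then
\[
e^{uy}-L(y)=\tfrac12u^2e^{u\zeta}(y-y_1)(y-y_2)
\]
for some $\zeta$ in the convex hull of $y,y_1,y_2$. Thus $F(y)(e^{uy}-L(y))\ge0$ for all $y$. Keeping only the contribution of $I_0$, we get
\[
M(u)\Phi(t)=\mathbb E_\theta\big[F(e^{uY}-L(Y))\big]\ge cu^2\,\mathbb E_\theta\big[1_{I_0}(Y-y_1)(y_2-Y)\big]\ge cu^2 .
\]
Since $M(u)\le C$ and $|u|\ge c|t-\theta|$, it follows that $\Phi(t)\ge c_1(t-\theta)^2$.

Suppose $|t-\theta|>1$. Let $t_*=\theta\pm1$ lie between $\theta$ and $t$, and put $u_*=a(t_*)-a(\theta)$ and $\kappa=\min\{c_0,c_1\}$. Then $u/u_*>1$ and $\Phi(t_*)\ge\kappa$. The function $z\mapsto z^{u/u_*}$ is increasing and convex on $[0,\infty)$, and vanishes at zero. Its secant at $z=e^{u_*y_1}$ and $z=e^{u_*y_2}$ therefore has the form $Az-A'$ with $A,A'\ge0$. Both $F-\kappa$ and $e^{uy}-Ae^{u_*y}+A'$ are non-positive on $I_0$ and non-negative elsewhere. Taking the expectation of their product gives
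\[
M(u)\big(\Phi(t)-\kappa\big)\ge A\,M(u_*)\big(\Phi(t_*)-\kappa\big)+A'\kappa\ge0 .
\]
Hence $\Phi(t)\ge\kappa$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:convex}.}
\begin{proof}
In this proof the constants may depend on $h$. By continuity, there is a closed ball $B_0\subset\Omega$ on which $|\partial^n_{\bm e}h|\ge c$ for all unit vectors $\bm e$. We may assume $|A|>0$. Let $\Delta$ be the diameter of $A$, let $\bm e$ be the direction of a chord of length $\Delta$, and let $A'$ be the projection of $A$ onto $\bm e^\perp$. The length of the chords parallel to $\bm e$ is a concave function on $A'$ with maximum $\Delta$. Comparison with a cone gives $|A|\ge\Delta|A'|/d$. Here $|A'|$ is the $(d-1)$-dimensional measure, equal to one if $d=1$.

We use the standard sublevel set estimate, cf.~\cite{CCW}. Suppose that the part of such a chord where $|h-p|\le\varepsilon$ has length $l>0$. It contains $n+1$ points at mutual distances at least $l/(n+1)$. The divided difference of $h-p$ at these points is at most $C\varepsilon l^{-n}$ in absolute value. It is also at least $c/n!$, because $\partial_{\bm e}^np=0$. Hence $l\le C\varepsilon^{1/n}$, and
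\[
\big|\{\x\in A:|h-p|\le\varepsilon\}\big|\le C\varepsilon^{1/n}|A'|\le C\varepsilon^{1/n}\Delta^{-1}|A| .
\]
Take $\varepsilon=c'\Delta^n$, with $c'$ so small that $\varepsilon\le1$ and the right-hand side is at most $|A|/2$. The integral in the lemma is then at least $\varepsilon^2|A|/2$. Since $\Delta^d\ge|A|$, the lemma follows.
\end{proof}

\end{document}
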